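# Permanent Singularities in Differentially Flat Systems, and Application to Coasting Flight

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kaminski, Lévine and Ollivier proved that a flat system has an intrinsic singularity wherever the matrix of its variational system is not hyper-regular. They left open whether other intrinsic singularities exist. For analytic systems, we study the intrinsic singularities that survive the addition of any number of dummy inputs, and call them *permanent*. We first give a Lie bracket test that detects permanent singularities at hyper-regular points. We then prove a necessary and sufficient condition, assuming a flat output that is meromorphic at the point and regular off a hypersurface $s=0$. The point is not permanent if, and only if, after adding dummy inputs, the flatness identities can be solved modulo the square of the differential ideal of $s$. The hypersurface may be singular and may contain the trajectory. As an application, we show that the permanent singularities of a planar spacecraft with one steerable thruster in a Kepler field are exactly its coasting arcs, although its variational system is hyper-regular at a generic point of these arcs.

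## 1 Introduction

Consider a real analytic control system
$$\dot x=f(x,u),\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
and the space $X$ of its infinite jets $(x,\bar u)=(x,u,\dot u,\dots)$. The system is *flat* at $p\in X$ if, near $p$, its trajectories are freely parametrized by $m$ functions of $(x,\bar u)$ and finitely many of their derivatives [6]. These functions form a *flat output*. A flat output usually degenerates on a hypersurface, and for motion planning one needs to know whether another choice avoids the difficulty.

Kaminski, Lévine and Ollivier [8] call $p$ an *intrinsic singularity* when no flat output is regular at $p$. Write (1) in implicit form $F(x,\dot x)=0$, and let $P(F)=F_x+F_{\dot x}\tau$, where $\tau$ is the time derivative. Their main theorem states that the set $\mathcal S_F$ where $P(F)$ is not hyper-regular consists of intrinsic singularities. They report that the two sets coincide for the car, and ask how general this is.

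Later work gave a necessary rank condition and sufficient conditions for affine systems with $n-1$ inputs [9], and a power series form of the necessary condition [13, Theorem 3]. Singularities of state-dependent flat outputs of two-input driftless systems are studied in [11]. The necessary conditions of [8, 9, 13] all concern the linearized system.

For linear time-varying systems, Quadrat and Robertz [14] removed singularities by adjoining free variables. In algebraic geometry, Banecki [2] proved that a smooth rational complex variety becomes uniformly rational after multiplication by a plane. One might therefore expect hyper-regularity to be the only obstruction once *dummy inputs*, which do not act on the state, are allowed. We show that this is false, and we identify the correct condition. Call a singularity *permanent* if no number of dummy inputs removes it.

* **A larger set of intrinsic singularities (Theorem 1).** Suppose that switching off one input leaves part of the state autonomous. Flatness at a point where this input is off forces an explicit linear system, built from Lie brackets, to be consistent. This condition can fail at hyper-regular points, so the inclusion of [8] can be strict.
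* **An exact criterion (Theorem 2).** Suppose that there is a flat output meromorphic at $p$ and regular off $s=0$. Then $p$ is not permanent exactly when, after adding dummy inputs, the system is flat to first order along the family of all trajectories contained in $s=0$. No regularity of $s$ is assumed, and equilibria are included.
* **Explicit forms (Corollaries 1 and 2).** When $s$ is an input, a rank condition suffices for this criterion. For one class of systems the criterion reduces to an involutivity test.

The positive results require dummy inputs. For motion planning this is harmless, since they are computed together with the trajectory and then discarded.

Several tools are borrowed. Attention to the highest derivative of a flat output goes back to Rouchon [16] and Sluis [18]. Passing from an infinitesimal trivialization to a stable one is in the spirit of Asanuma [1]. Proposition 4 iterates Danielewski's fibre product trick [3], and our use of weights is related to Levi's lemma [10, 15].

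Section 2 contains the definitions and the two theorems. Section 3 applies them to an equilibrium and to a spacecraft. Section 4 lists what remains open.

## 2 Permanent Singularities and First-Order Flatness

All functions are real analytic and depend on finitely many coordinates. Flatness at a point means that the flat output and the parametrization are both analytic there.

By a *system* we mean finitely many variables subject to finitely many differential equations, considered near a base jet. Its ring $\mathcal O$ consists of germs of functions of the jets, modulo the equations and their derivatives. It is a local ring, with maximal ideal $\mathfrak m$. Maps are substitutions that commute with $\tau$ and preserve base jets, so isomorphisms are Lie–Bäcklund isomorphisms. The trivial system with $k$ free variables is $\mathbb R^k_\infty$.

We write $[a]$ for the ideal generated by $a,\dot a,\ddot a,\dots$. Its square $[a]^2$ is also stable under $\tau$. An *operator* is a matrix of polynomials in $\tau$, with coefficients written on the left. A vector or an operator belongs to an ideal if all its coefficients do. The matrix $P(F)$ is *hyper-regular* at $p$ if $P(F)U=(I\ \ 0)$ for an operator $U$ invertible over $\mathcal O_X[\tau]$.

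Let $\Omega_X$ be the free $\mathcal O_X$-module with basis $dx,d\bar u$. By the rank theorem, $z$ is a flat output at $p$ if, and only if, the $dz_i^{(j)}$ form a basis of $\Omega_X$.

Put $\xi=(x,u)$ and $E(\xi)=\dot x-f(x,u)$. An element $a\in\mathcal O_X$ is a function of $(x,\bar u)$, so it can be evaluated on any $\xi$, even if $E(\xi)\ne0$. If $\tau_Xa$ denotes its derivative computed with (1), then
$$\dot a=\tau_Xa+a_xE. \tag{2}$$

### 2.1 Dummy Inputs and Flatness Modulo $[s]^2$

**Definition 1.** An *extension* of $X$ is a product $X\times\mathbb R^k_\infty$, whose new variables are called *dummy inputs*. The system is *stably flat* at $p$ if some extension is flat at $(p,0)$. The point $p$ is a *permanent singularity* if no extension is flat at any point above $p$.

Taking $k=0$ shows that permanent singularities are intrinsic.

**Definition 2.** Let $0\neq s\in\mathcal O_X$. The system is *flat off $s$* at $p$ if there is $y\in\mathcal O_X[1/s]^m$ such that the $dy_i^{(j)}$ form a basis of $\Omega_X[1/s]$.

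Such an $s$ exists whenever some $y$ is meromorphic on a connected neighborhood of $p$ and is a flat output somewhere in it. Indeed, by analytic continuation the $dy_i^{(j)}$ are independent, and $dx,du$ are meromorphic combinations of them. It suffices to take a common denominator of $y$ and of the coefficients.

**Definition 3.** Suppose that $[s]\subset\mathfrak m$. The system is *flat modulo $[s]^2$* at $p$ if there are substitutions $z=\psi(x,\bar u)$ and $\xi=\varphi(\bar z)$, exchanging $p$ with a point of $Z=\mathbb R^m_\infty$, such that, with $h=s\circ\varphi$,
$$\varphi(\psi)-\xi\in[s]^2\ \text{ in }\mathcal O_X,\qquad E(\varphi),\ \psi(\varphi)-z\in[h]^2\ \text{ in }\mathcal O_Z. \tag{3}$$
If $[s]=\mathcal O_X$, the condition is void and is regarded as satisfied.

Replacing the two ideals in (3) by zero gives the definition of flatness.

### 2.2 A Lie Bracket Obstruction

Let $u=(s,v)$ with $s$ scalar. Let $W\subset X$ be the set $s=\dot s=\dots=0$, which we assume connected. Suppose that $d$ of the state components, denoted by $\chi$, satisfy
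$$\dot\chi=a(\chi)+s\,g(x,v)+O(s^2),\qquad g\not\equiv0. \tag{4}$$
On $W$, define $g_0=g$ and $g_{j+1}=\dot g_j-a'(\chi)g_j$.

**Proposition 1.** *Suppose that $X\times\mathbb R^k_\infty$ is flat at a point above $W$. Then a nonempty open subset of $W\times\mathbb R^k_\infty$ has coordinates $(\zeta_0,\dots,\zeta_{\nu-1},\bar z')$, where $\nu\geq1$ and $\bar z'$ is the jet of a vector function $z'$, such that*
$$\dot\zeta_j=\zeta_{j-1}\quad(j\ge1),\qquad \partial_0\chi=\beta g. \tag{5}$$
*Here $\partial_j=\partial/\partial\zeta_j$, with $\partial_j=0$ for $j\geq\nu$, and $\beta$ is a nowhere vanishing function. Moreover, the vector fields $G_0=\beta^{-1}\partial_0$ and $G_{j+1}=[\tau,G_j]$ satisfy*
$$G_j\chi=g_j,\qquad \operatorname{span}(G_0,\dots,G_j)=\operatorname{span}(\partial_0,\dots,\partial_j).$$

*Proof.* Include the dummy inputs in $v$. Let $z=(z_1,z')$ be a flat output and write $s=h(\bar z)$. Since $ds\neq0$, we may renumber the components so that some $\partial h/\partial z_1^{(j)}$ is not identically zero on $W$. Let $\nu$ be the largest such $j$. We work on the open subset of $W$ where $\beta=\partial h/\partial z_1^{(\nu)}\ne0$, and put $\zeta_j=z_1^{(\nu-1-j)}$.

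Since $W$ is invariant under $\tau$, along $W$ the form $ds^{(j)}$ equals $\beta\,dz_1^{(\nu+j)}$ modulo $d\bar z'$ and lower derivatives of $dz_1$. So $d\zeta,d\bar z',d\bar s$ form a basis of $\Omega_X$ along $W$, and $(\zeta,\bar z')$ are coordinates on $W$.

Along $W$, write
$$d\chi\equiv\sum_j\partial_j\chi\,d\zeta_j+\sum_jc_j\,ds^{(j)}\pmod{d\bar z'}.$$
Apply $\tau$ and compare with $d\dot\chi=a'(\chi)\,d\chi+g\,ds$. If $c_J$ were the last nonzero coefficient, the terms in $ds^{(J+1)}$ would give $c_J=0$. So every $c_j$ vanishes. The terms in $ds$ then exclude $\nu=0$, because $g\not\equiv0$. They also give $g=\beta^{-1}\partial_0\chi$, because $d\dot\zeta_0\equiv\beta^{-1}ds$ modulo $d\zeta,d\bar z'$.

Finally, $[\tau,G_j]\chi=\tau(G_j\chi)-a'(\chi)G_j\chi$, and $[\tau,\partial_j]\equiv-\partial_{j+1}$ modulo $\partial_0$. The last two assertions follow by induction. ∎

Denote by $\eta_\alpha$ the coordinates of $W$ other than $\chi$. At each point of $W$, consider the following finite linear system in unknown numbers $t_{i\alpha}$:
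$$\frac{\partial g_j}{\partial\chi}g_i-\frac{\partial g_i}{\partial\chi}g_j+\sum_\alpha\Big(t_{i\alpha}\frac{\partial g_j}{\partial\eta_\alpha}-t_{j\alpha}\frac{\partial g_i}{\partial\eta_\alpha}\Big)\in\operatorname{span}(g_0,\dots,g_j),\quad 0\le i<j\le d-2. \tag{6}$$

**Theorem 1.** *For a system satisfying (4), if (6) is inconsistent on a nonempty open subset of $W$, then every point of $W$ is a permanent, hence intrinsic, singularity.*

*Proof.* Consistency is the equality of the ranks of two analytic matrices. So (6) is inconsistent on a dense open subset of $W$.

Suppose that a point of $W$ is not permanent. By Proposition 1, on a nonempty open set we have $[G_i,G_j]\in\operatorname{span}(G_0,\dots,G_j)$ for $i<j$. Applying this relation to $\chi$ gives (6) with $t_{i\alpha}=G_i\eta_\alpha$, a contradiction. ∎

**Remark 1.** The set $\mathcal S_F$ does not account for this obstruction. Suppose that $\chi=x$ and that $g_0,\dots,g_{n-1}$ are independent at $p\in W$. To meet the rank assumption of [8], regard $v$ as a state and $\dot v$ as an input. Then $P(F)$ is hyper-regular at $p$.

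Indeed, the time-varying pair $(f_x,f_s)$ has an invertible controllability matrix near $p$ in $X$. Let $c_1$ be the last row of its inverse, and put $c_{i+1}=\dot c_i+c_if_x$. The forms $\omega_i=c_i\,dx$, $1\le i\le n$, are independent and put the pair in controller form. After eliminating $ds$, the variational equations read
$$\tau\omega_i-\omega_{i+1}-c_if_v\,dv=0,\qquad 1\le i<n.$$
The columns of $\omega_2,\dots,\omega_n$ form a triangular block with diagonal $-1$. This block is invertible and can be used to clear the other columns.

### 2.3 Relaxed Systems

We now prepare the converse. For a tuple $b=(b_1,\dots,b_l)$ in $\mathcal O_X$, define the *relaxed system*
$$X_b:\qquad \dot x=f(x,u)+\sum_ib_i(x,\bar u)\,v_i,\qquad v_i\in\mathbb R^n,$$
with base point $(p,\bar v=0)$.

**Proposition 2.** *Suppose that $X$ is flat off $s$ at $p$, with $y$ analytic at $p$. For all large $N$, stable flatness of $X_{s^N}$ implies stable flatness of $X$.*

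*Proof.* Let $\Lambda$ be the linearization of $\xi\mapsto(E(\xi),y(\xi))$ along $X$. By Definition 2, it is invertible over $\mathcal O_X[1/s][\tau]$. Introduce $n+m$ dummy inputs $w$ and set
$$\delta=\Lambda^{-1}(s^Nw),\qquad (v,v')=s(\xi+\delta)^{-N}\big(E(\xi+\delta),\ y(\xi+\delta)-y(\xi)\big). \tag{7}$$
There is a constant $c$, independent of $N$, such that $\delta$ and those of its derivatives which occur in (7) lie in $s^{N-c}[w]$. Take $N>2c$. Then $s(\xi+\delta)\in s\,(1+[w])$, and Taylor's formula gives
$$\big(E(\xi+\delta),\ y(\xi+\delta)-y(\xi)\big)\in s^Nw+s^{2N-2c}[w]^2.$$
So $(v,v')$ is analytic and congruent to $w$ modulo $[w]^2$. We obtain a map
$$\Phi:X\times\mathbb R^{n+m}_\infty\to X_{s^N}\times\mathbb R^m_\infty,\qquad(\xi,w)\mapsto(\xi+\delta,v,v').$$

View the pull-back $\Phi^*$ of one-forms as a map of free modules over the ring of the source. Modulo $[w]$ it is block triangular with identity diagonal blocks, hence bijective. By induction it is bijective modulo every $[w]^j$.

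It is also surjective after inverting $s$. Indeed, its image is stable under $\tau$ and contains the differential of $y(\xi)=y(\xi+\delta)-s(\xi+\delta)^Nv'$. It therefore contains $d\xi$, then $d\delta$, and then $dw$, since $w=s^{-N}\Lambda\delta$.

Given a one-form $\alpha$, we can thus write $s^k\alpha=\Phi^*\beta$, and $\alpha\equiv\Phi^*\beta_j$ modulo $[w]^j$ for each $j$. Then $\beta\equiv s^k\beta_j$ modulo $[w]^j$, so the coefficients of $\beta$ lie in $(s^k)+\mathfrak m^j$ for all $j$. Freeze the coordinates on which neither they nor $s$ depend. Krull's intersection theorem [12] then shows that $s^k$ divides $\beta$. Hence $\Phi^*$ is surjective. It is injective because $\bigcap_j[w]^j=0$.

Consequently, a flat output of an extension of the target pulls back to a flat output of the corresponding extension of the source. ∎

**Proposition 3.** *If $[b]=[b']$ in $\mathcal O_X$, then $X_b$ and $X_{b'}$ have extensions that are isomorphic at the zero jets of their dummy inputs.*

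*Proof.* Both tuples can be enlarged to the same tuple, up to order, by repeatedly adjoining a linear combination of entries or the derivative of an entry. We show that each of these operations amounts to adding $n$ dummy inputs. For a linear combination, an invertible linear change of the inputs does this.

Now adjoin $b_*=\tau_Xb_1$, with input $v_*$. Let $\ell=\partial b_1/\partial x$. By (2),
$$\dot b_1=b_*(1+\ell v_*)+\sum_i b_i\,\ell v_i.$$
Put $w=v_*/(1+\ell v_*)$ and $x'=x-b_1w$. The terms in $b_*$ cancel, leaving
$$\dot x'=f(x,u)+\sum_ib_i\big(v_i-(\ell v_i)w\big)-b_1\dot w.$$
The differences $f(x,u)-f(x',u)$ and $b_i(x,\bar u)-b_i(x',\bar u)$ have the form $b_1O(w)$. In particular, $b_1(x,\bar u)=b_1(x',\bar u)(1+O(w))$. Therefore
$$\dot x'=f(x',u)+\sum_ib_i(x',\bar u)\,v_i',\qquad v'=(I+A)v+B,$$
where $A$ and $B$ are functions of $(x,\bar u,w,\dot w)$ that vanish for $w=\dot w=0$. The substitution $(x,u,v,v_*)\mapsto(x',u,v',w)$ is invertible, and $w$ is a dummy input. ∎

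The next proposition compares two systems whose equations can each be solved over the other.

**Proposition 4.** *Let $Y$ and $Y'$ be obtained from a system $T$ by adjoining variables $v$ and $w$ respectively, subject to*
$$Y:\ a=C_1v,\qquad Y':\ a'=C_1'w,$$
*where $a,a',C_1,C_1'$ are vectors and matrices over $\mathcal O_T$. Assume the following.*

1. *There are sequences $C_1,\dots,C_l$ and $C'_1,\dots,C'_l$ of matrices over $\mathcal O_T$, with $C_l$ and $C'_l$ having no columns, such that $\ker C_i=\operatorname{im}C_{i+1}$ and $\ker C'_i=\operatorname{im}C'_{i+1}$ over the rings of $Y$, of $Y'$ and of all their extensions.*
2. *The equation $a=C_1v^*$ has a solution over $\mathcal O_{Y'}$. The equation $a'=C'_1w^*$ has a solution over $\mathcal O_Y$ whose jet is the base jet of $w$.*

*Then an extension of $Y$, at the zero jet of its dummy inputs, is isomorphic to an extension of $Y'$ at some jet.*

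*Proof.* We use induction on $l$. If $l=1$, there are no variables $v,w$, and assumption 2 says that $Y=Y'$.

If $l>1$, let $T_1$ be obtained from $T$ by adjoining $v$, $w$ and both equations. Over $T_1$, consider
$$Y_1:\ w-w^*=C_2'\alpha',\qquad Y_1':\ v-v^*=C_2\alpha.$$
Eliminating $w$ identifies $Y_1$ with the extension of $Y$ by $\alpha'$, since $C'_1C'_2=0$. By assumption 2, we may take the base jet of $\alpha'$ to be zero. On $Y_1$ we have $C_1(v-v^*)=0$, so $v-v^*=C_2\alpha^*$ for some $\alpha^*$. Take the jet of $\alpha^*$ as the base jet of $\alpha$.

Likewise, $Y_1'$ is the extension of $Y'$ by $\alpha$, and on it $w-w^*\in\ker C_1'=\operatorname{im}C_2'$. Thus $T_1,Y_1,Y_1'$ satisfy the assumptions with $l-1$ in place of $l$. ∎

### 2.4 The Exact Criterion

Give positive integer weights $r_i$ to finitely many elements $a_i\in\mathfrak m$. Let $\mathcal F^k$ be the ideal generated by their monomials of weight at least $k$, so that $\mathcal F^k=\mathcal O$ for $k\le0$. These ideals are finitely generated. We use two facts.

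**(A)** *If $a_i'\equiv a_i$ modulo $\mathcal F^{r_i+1}$ for all $i$, then the $a_i'$ define the same filtration.*

Indeed, $\mathcal F'^k\subset\mathcal F^k\subset\mathcal F'^k+\mathcal F^{k+1}$. Iterating gives $\mathcal F^k\subset\mathcal F'^k+\mathfrak m\mathcal F^k$, and Nakayama's lemma applies.

Next, let $[a]\subset\mathfrak m$ and $\rho\geq1$. Let $\mathcal G(a)$ be the filtration in which $a^{(j)}$ has weight $\rho-j$ for $j<\rho$. It satisfies $\tau\mathcal G^k\subset\mathcal G^{k-1}$.

**(B)** *We have $\mathcal G^k(a)\subset[a^N]^2$ once $k$ exceeds a bound depending only on $\rho$ and $N$.*

Indeed, in the ring of differential polynomials over $\mathbb Q$, the radical of a differential ideal is differential [15]. So each $a^{(j)}$ has a power in $[a^N]$, with an exponent depending only on $j$ and $N$.

In the situation of Definition 3, set
$$R(z,\xi)=\big(E(\xi),\ \psi(\xi)-z\big).$$
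The equations $R=0$ are another presentation of $X$. We first improve the precision of (3).

**Proposition 5.** *Suppose that $[s]\subset\mathfrak m$ and that (3) holds. For every $N$, one can modify $\varphi$ so that the following hold, with $h=s\circ\varphi$ and with $L$ the linearization of $R$ in $\xi$ at $\xi=\varphi$:*

* (a) *$\varphi(\psi)-\xi\in[s^N]$ in $\mathcal O_X$;*
* (b) *$R(z,\varphi)\in[h^N]^2$;*
* (c) *$I-ML$ and $I-LM$ belong to $[h^N]^2$ for some operator $M$ over $\mathcal O_Z$.*

*Proof.* Denote the initial data by $\varphi_0,h_0,L_0$.

*An approximate inverse.* In the ring of free jets of $(z,\xi)$ we have $\xi-\varphi_0\in[R]+[s]^2$. Linearize this relation in $\xi$ and substitute $\xi=\varphi_0$. This gives an operator $M_0$ with $M_0L_0\equiv I$ modulo $[h_0]$. Hence $\pi=I-L_0M_0$ is idempotent modulo $[h_0]$.

The Taylor map $a\mapsto\sum_j a^{(j)}t^j/j!$, evaluated at the base point, annihilates $[h_0]$. The ring $\mathbb R[[t]][d/dt]$ embeds in a skew field, so a left inverse of a square matrix over it is also a right inverse. The coefficients of $\pi$ and all their derivatives therefore lie in $\mathfrak m$.

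Let $J$ be the ideal of $\mathcal O_Z/[h_0]$ generated by the coefficients of $\pi$. The identity $\pi=\pi^2$ gives $J\subset\mathfrak mJ$, hence $J=0$. Thus $L_0M_0\equiv I$ modulo $[h_0]$ as well.

*The iteration.* Choose $c$, independently of $\rho$, larger than the sum of the orders of $M_0$, $R$ and $s$, and such that
$$M_0R(z,\varphi_0)\in\mathcal G^{2\rho-c}(h_0),\qquad \xi-\varphi_0(\psi)\in\mathcal G^{2\rho-c}(s),$$
$$I-M_0L_0,\ \ I-L_0M_0\in\mathcal G^{\rho-c}(h_0).$$
Take $\rho=2c+1$. Call an operator *small* if it has order at most $c$ and coefficients in $\mathcal G^{\rho-c}$. A small operator maps $\mathcal G^k$ into $\mathcal G^{k+1}$, and a product of $k$ small operators belongs to $\mathcal G^k$.

Let $\Gamma(\xi)=\xi-M_0R(z,\xi)$. For $\delta,\delta'\in\mathcal G^{2\rho-c}$, Taylor's formula expresses $\Gamma(\varphi_0+\delta)-\Gamma(\varphi_0+\delta')$ as a small operator applied to $\delta-\delta'$. The iterates $\varphi_{k+1}=\Gamma(\varphi_k)$ therefore satisfy
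$$\varphi_{k+1}-\varphi_k\in\mathcal G^{2\rho-c+k}(h_0).$$
In particular, $h_k=s\circ\varphi_k$ is congruent to $h_0$ modulo $\mathcal G^{\rho+1}(h_0)$. By (A), $\mathcal G(h_k)=\mathcal G(h_0)$.

On $X$ we similarly have $h_0(\psi)\equiv s$ modulo $\mathcal G^{\rho+1}(s)$. So the same estimate for $\Gamma$ holds there, with $z=\psi$ and the filtration $\mathcal G(s)$. Since $\xi$ is a fixed point of $\Gamma$ on $X$, we get $\xi-\varphi_k(\psi)\in\mathcal G^k(s)$.

*Conclusion.* Let $L_k$ be the linearization at $\varphi_k$. The operators $\varepsilon=I-M_0L_k$ and $\varepsilon'=I-L_kM_0$ are small. Repeated use of the identity
$$R(z,\varphi_k)=L_k(\varphi_k-\varphi_{k+1})+\varepsilon'R(z,\varphi_k)$$
gives $R(z,\varphi_k)\in\mathcal G^k(h_k)$. With $M=\sum_{i<k}\varepsilon^iM_0$, we have $I-ML_k=\varepsilon^k$ and $I-L_kM=\varepsilon'^k$. By (B), $\varphi=\varphi_k$ satisfies (a)–(c) for large $k$. ∎

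**Theorem 2.** *Let the analytic system (1) be flat off $s$ at $p$.*

1. *If it is flat modulo $[s]^2$ at $p$, then it is stably flat at $p$.*
2. *The point $p$ is a permanent singularity if, and only if, no extension is flat modulo $[s]^2$ at a point above $p$.*

*Proof.* Flatness implies flatness modulo $[s]^2$, and every extension is flat off $s$. So assertion 2 follows from assertion 1 applied to extensions. We prove assertion 1.

We may assume that $y$ is analytic. Otherwise, add one dummy input $w$ and use $(\lambda,\lambda y)$, where $\lambda=s^k(1+w)$ and $k$ is large. Fix $N\geq2$ as in Proposition 2, and put $S=s^N$. It suffices to prove that $X_S$ is stably flat.

If $[s]=\mathcal O_X$, then $[S]=[1]$. Proposition 3 reduces the claim to $\dot x=f(x,u)+v$, which has the flat output $(x,u)$.

Assume now that $[s]\subset\mathfrak m$. Take $\varphi,h,L,M$ from Proposition 5 and put $H=h^N$. We shall compare a relaxed system with a trivial one by means of Proposition 4.

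*Step 1: the two systems.* Let $T$ be the trivial system with variables $(\xi,z,\omega)$, where $\omega\in\mathbb R^{n+m}$ has zero base jet. Set
$$\delta=\xi-\varphi(\bar z),\qquad e=L\delta+(I-LM)\omega,\qquad\omega'=\delta-M\omega.$$
Then $\omega=e-L\omega'$ and $\delta=Me+(I-ML)\omega'$. So $(z,e,\omega')$ is a flat output of $T$. By (a)–(c) and Taylor's formula, the following hold in $\mathcal O_T$:
$$\delta\in[R]+[S],\qquad\delta\in[e]+[H],\qquad s-h\in[\delta],\qquad R-e\in[H]^2+[\delta]^2. \tag{8}$$
Let $c$ now bound the orders of the derivatives of $R,S,e,H,\delta$ occurring in these four relations. Choose a new $\rho>2c$, and then $r>\rho+2c$ beyond the bound in (B).

Let $\mathcal H$ be the filtration in which $h^{(j)}$ has weight $\rho-j$ for $j<\rho$, and $H^{(j)}$ has weight $r-j$ for $j<r$. Define $\mathcal K$ in the same way from $\tau_X^js$ and $\tau_X^jS$, which are functions of $(x,\bar u)$. Let $\gamma$ and $b$ be finite tuples of monomials generating $\mathcal H^r$ and $\mathcal K^r$, and containing $H$ and $S$ respectively. By (B),
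$$[\gamma]=[H]\ \text{ in }\mathcal O_Z,\qquad[b]=[S]\ \text{ in }\mathcal O_X. \tag{9}$$

Over $T$, consider
$$Y:\ R=\sum_ib_iv_i,\qquad\qquad Y':\ e=\sum_i\gamma_iw_i,$$
with $v_i,w_i\in\mathbb R^{n+m}$. The base jet of $v$ is zero, and that of $w$ is arbitrary for the moment. Eliminating $z$ shows that $Y$ is an extension of $X_b$. The system $Y'$ is trivial, with flat output $(z,\omega',w)$.

*Step 2: on both $Y$ and $Y'$, we have $\mathcal H=\mathcal K$ and $R,e\in\mathcal H^r$.* Write $\mathcal F=\mathcal K$ on $Y$ and $\mathcal F=\mathcal H$ on $Y'$. We first check that
$$\tau\mathcal F^k\subset\mathcal F^{k-1},\qquad\delta\in\mathcal F^{r-c},\qquad R\in\mathcal F^r. \tag{10}$$

On $Y$, the third property is the defining equation. The first then follows from (2), and the second from the first relation in (8).

On $Y'$, the first property is immediate and $e\in\mathcal F^r$. The second relation in (8) gives $\delta\in\mathcal F^{r-c}$. The fourth then gives $R-e\in\mathcal F^{2r-4c}\subset\mathcal F^r$.

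In both cases, the third relation in (8) yields
$$s-h\in\mathcal F^{r-2c}\subset\mathcal F^{\rho+1}.$$
So $s,h\in\mathcal F^\rho$, and since $N\geq2$,
$$S-H\in\mathcal F^{r-2c+\rho}\subset\mathcal F^{r+1}.$$
Differentiating these congruences with the help of (2) and (10), we get
$$\tau_X^js-h^{(j)}\in\mathcal F^{\rho-j+1},\qquad\tau_X^jS-H^{(j)}\in\mathcal F^{r-j+1}.$$
By (A), the two filtrations coincide. The fourth relation in (8) now gives $e\in\mathcal F^r$ on $Y$ as well.

Thus each of the two equations has a solution over the other system. Choose a solution $w^*$ over $Y$, and take its jet as the base jet of $w$. This is assumption 2 of Proposition 4.

*Step 3: exactness.* By Step 2, (8) and (9), on both systems $R$ and $\delta$ belong to $[H]\subset\mathfrak m^2$, together with all their derivatives. At the base point, the families $d\bar z$ and $(dx,d\bar u)$ are therefore related by the tangent maps of $\psi$ and $\varphi$. These maps are mutually inverse by (a) and (b).

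Now $(x,\bar u)$ is part of a coordinate system on $Y$, and $\bar z$ is part of one on $Y'$. So on both systems, each of the two families is linearly independent at the base point.

The row $b$ is defined over a convergent power series ring $\mathcal O_0$ in finitely many of the variables $(x,\bar u)$. This ring is regular local, so $b$ begins a finite free resolution [12]. By the independence just proved, the rings of $Y$, $Y'$ and their extensions are unions of convergent power series rings obtained by adjoining variables to $\mathcal O_0$. They are flat $\mathcal O_0$-modules, so the resolution remains exact over them. The same holds for $\gamma$, using the variables $\bar z$. Taking $n+m$ copies of each resolution, and padding with empty matrices, gives assumption 1.

Proposition 4 now shows that $Y$, hence $X_b$, is stably flat. By (9) and Proposition 3, so is $X_S$. ∎

### 2.5 Explicit Forms of the Criterion

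We return to the case $u=(s,v)$ and assume that the system is flat off the input $s$. Outside $W$ we have $[s]=\mathcal O_X$, so by Theorem 2 all permanent singularities lie in $W$. They can occur only where switching off $s$ leaves a system that is not first-order controllable, in the sense of the rank condition of [17].

**Corollary 1.** *Let the system be flat off the input $s$ at $p\in W$. On $W$, put $B_0=f_v$ and $B_{j+1}=\dot B_j-f_xB_j$. If the columns of the $B_j$ span $\mathbb R^n$ at $p$, then the system is stably flat at $p$.*

*Proof.* The operator identity $B_{j+1}=(\tau-f_x)B_j-B_j\tau$ shows that each $B_j$ is a right multiple of $(\tau-f_x,\ -f_v)$. This operator is therefore right invertible over $\mathcal O_W[\tau]$.

We next find a function $\eta$ such that $(\eta,\dots,\eta^{(n-1)},\bar v)$ are coordinates on $W$, possibly after a feedback on $v$. At an equilibrium, use a linear feedback to make the eigenvalues of $f_x$ distinct, and take an observable linear output.

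At any other point, some coordinate $\vartheta$ has $\dot\vartheta\neq0$. Take $\eta=c_0(\vartheta)+c(\vartheta)x$ with $c_0$ and the row $c$ polynomial. Along the formal trajectory through $p$, the row $c$ can be given any Taylor expansion in time up to order $n$. We can then choose $c_0$ so that $d\eta=c\,dx+O(t^n)$. At $p$, the row $\partial\eta^{(j)}/\partial x$ equals $d^jc/dt^j$ plus terms in lower derivatives of $c$. These rows can thus be made independent for $j<n$.

The map $\psi_0=(\eta,v)$ now identifies $W$ with a system
$$h:=z_1^{(n)}-\Theta(z_1,\dots,z_1^{(n-1)},\bar z')=0.$$
Let $\varphi_0(\bar z)$ be its inverse, with $s$-component zero, and write $E(\varphi_0)=Ah$ for an operator $A$. Let $E'$ be the linearization of $E$ at $\varphi_0$. By right invertibility, there is an operator column $B$, with $s$-component $1$, such that $E'B\equiv-A$ modulo $[h]$. Then $\varphi=\varphi_0+Bh$ satisfies $s\circ\varphi=h$ and $E(\varphi)\in[h]^2$.

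Write $\psi_0(\varphi)=z+Ch$ and put $\psi=\psi_0-Cs$, pulling back the coefficients of $C$ by $\psi_0$. Then $\psi(\varphi)-z\in[h]^2$.

Finally, $\varphi(\psi)-\xi=\sum_j c_js^{(j)}$ for some $c_j$. Substituting $\varphi$ gives $\sum_j c_j(\varphi)h^{(j)}\in[h]^2$. The $h^{(j)}$ are part of a coordinate system, so $c_j(\varphi)\in[h]$, that is, $c_j\in[s]$. This proves (3), and Theorem 2 applies. ∎

At the opposite extreme, all control is lost when $s$ is off. For the following class, the test of Theorem 1 is then exact.

**Corollary 2.** *Let the system*
$$\dot x=a(x)+s\,g(x)+s^2f_2(x,s,v) \tag{11}$$
*be flat off $s$ at $p\in W$. Suppose that $g,\operatorname{ad}_ag,\dots,\operatorname{ad}_a^{n-1}g$ are independent at $p$, as they are at every first-order controllable equilibrium in $W$. If*
$$\Delta=\operatorname{span}(g,\operatorname{ad}_ag,\dots,\operatorname{ad}_a^{n-2}g)$$
*is involutive near $p$, the system is stably flat at $p$. Otherwise $p$ is a permanent singularity. In both cases $p\notin\mathcal S_F$, with the convention of Remark 1.*

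*Proof.* Here $g_j=\operatorname{ad}_a^jg$, and (6) reads $[g_i,g_j]\in\operatorname{span}(g_0,\dots,g_j)$. If $\Delta$ is not involutive, Theorem 1 applies.

If $\Delta$ is involutive, then $\dot x=a+sg$ is static feedback linearizable [7]. Its linearizing output, together with $v$, is a flat output $\psi$ of this truncated system. Let $\varphi$ be the corresponding parametrization. The time derivatives along the truncated system and along (11) differ by $s^2f_2\cdot\partial/\partial x$. So $\psi$ and $\varphi$ satisfy (3) for (11), and Theorem 2 applies. The last assertion is Remark 1. ∎

## 3 Applications: An Equilibrium and Coasting Flight

### 3.1 A Polynomial Example

For $\kappa\in\mathbb R$, consider
$$\dot x_1=x_2+\kappa x_3^2+s^2v,\qquad\dot x_2=x_3,\qquad\dot x_3=s.$$
This system is flat off $s$, with $y=(x_1,x_2)$. We have
$$g=\partial_{x_3},\quad\operatorname{ad}_ag=-2\kappa x_3\partial_{x_1}-\partial_{x_2},\quad\operatorname{ad}_a^2g=\partial_{x_1},\quad[g,\operatorname{ad}_ag]=-2\kappa\,\partial_{x_1}.$$
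By Corollary 2, the set of permanent singularities is $W$ if $\kappa\ne0$, and is empty if $\kappa=0$. The linearization at the origin is the same controllable system for all $\kappa$.

### 3.2 Spacecraft Model

A point mass in a planar Kepler field, with one steerable thruster, obeys
$$\ddot y=-\frac{y}{|y|^3}+s\,\mathbf n,\qquad\mathbf n=(\cos\theta,\sin\theta),\qquad y\in\mathbb R^2\setminus\{0\}. \tag{12}$$
The inputs are the signed thrust $s$ and the angle $v=\theta$. Put $\mathbf n^\perp=(-\sin\theta,\cos\theta)$. Since
$$d\big(\ddot y+y/|y|^3\big)=\mathbf n\,ds+s\,\mathbf n^\perp d\theta,$$
the system is flat off $s$, with flat output $y$. The set $W$ consists of the jets of coasting arcs.

Equation (4) holds with $\chi=(y,\dot y)$, and
$$g_0=(0,\mathbf n),\qquad g_1=(-\mathbf n,\ \dot\theta\,\mathbf n^\perp),\qquad g_2=(-2\dot\theta\,\mathbf n^\perp,\ \ddot\theta\,\mathbf n^\perp+\cdots).$$
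Among $g_0,\dots,g_3$, the derivative $\theta^{(3)}$ appears only in the term $(0,\theta^{(3)}\mathbf n^\perp)$ of $g_3$. Its coefficient in $\det(g_0,\dots,g_3)$ is $\pm2\dot\theta$. By Remark 1, $P(F)$ is hyper-regular on a dense open subset of $W$.

### 3.3 Permanent Singularities of the Spacecraft

**Proposition 6.** *The set of permanent singularities of (12) is $W$.*

*Proof.* Points outside $W$ are not permanent, by Theorem 2. Suppose that a point of $W$ is not permanent, and take the coordinates of Proposition 1. The generic independence of $g_0,\dots,g_3$ gives $\nu\geq4$.

Call a function *slow* if it depends on neither $\zeta_0$ nor $\zeta_1$. We use two consequences of (5).

* If $\partial_0\phi=0$, then $\dot\phi$ is affine in $\zeta_0$, with slope $\partial_1\phi$.
* If $\phi$ is slow, then $\dot\phi$ is affine in $\zeta_1$, with slow coefficients and slope $\partial_2\phi$.

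We first show that $\theta$ is slow. By (5), $\partial_0y=0$ and $\partial_1y=\partial_0\dot y=\beta\mathbf n$. Hence $\partial_0(\beta\mathbf n)=0$, so $\partial_0\theta=0$. It follows that $\mathbf n^\perp\cdot\dot y$ is independent of $\zeta_0$. Its derivative
$$-\,\mathbf n^\perp\cdot y/|y|^3-\dot\theta\,\mathbf n\cdot\dot y$$
is therefore affine in $\zeta_0$. The coefficient of $\zeta_0^2$ in this expression is $-\beta\,\partial_1\theta$, so $\partial_1\theta=0$.

Write $y=q\,\mathbf n+\sigma\,\mathbf n^\perp$. Then $\sigma$ is slow, $\partial_0q=0$ and $\partial_1q=\beta\neq0$. Restrict to an open set where $\sigma\dot\theta\ne0$. The $\mathbf n^\perp$-component of (12) is
$$\ddot\sigma+2\dot q\dot\theta+q\ddot\theta-\sigma\dot\theta^2=-\sigma(\sigma^2+q^2)^{-3/2}. \tag{13}$$
Its coefficient of $\zeta_0$ gives
$$\partial_2\sigma+2\dot\theta\,\partial_1q+q\,\partial_2\theta=0.$$

This is a linear differential equation for $q$ in the variable $\zeta_1$. If $\partial_2\theta\equiv0$, then $\dot\theta$ is slow and $q=\alpha+\gamma\zeta_1$. Otherwise, on an open set where $\partial_1\dot\theta=\partial_2\theta\ne0$, we get $q=\alpha+\gamma|\dot\theta|^{-1/2}$. In both cases $\alpha$ and $\gamma$ are slow, and $\gamma\ne0$.

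Fix all coordinates except $\zeta_1$, and parametrize the resulting segment by $q$. In both cases $\zeta_1$ and $|\dot\theta|^{-1/2}$ are rational functions of $q$. So is the left side of (13). The right side is not rational in $q$ on any interval, since $\sigma$ is a nonzero constant on the segment. This is a contradiction. ∎

For motion planning, this separates two kinds of zero thrust. Near a zero of finite order, all trajectories have a regular flat parametrization with dummy inputs. Near a coasting arc there is no such parametrization, whatever its order and whatever the number of dummy inputs.

## 4 Concluding Remarks

Hyper-regularity does not detect all intrinsic singularities, even for polynomial systems and for a standard mechanical model. For analytic systems with a flat output meromorphic at the point, Theorem 2 characterizes the singularities that persist under dummy inputs. The deciding property is first-order flatness along the whole family of singular trajectories.

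Three questions are not settled here. We give no bound on the number of dummy inputs. We do not determine which non-permanent points are already flat without them. Finally, outside the cases covered by Theorem 1 and Corollaries 1 and 2, we have no finite test for condition (3).
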